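\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{Mass splitting near the identity for cyclic costs\\ and incompressible flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
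We consider multi-marginal optimal transport with the cyclic cost $\sum_{k=0}^{m-1}|x_{k+1}-x_k|^2$, $x_m=F(x_0)$, when every marginal is Lebesgue measure on the unit cube of $\R^n$. This is the time discretization of Arnold's least action principle. For all $m\geq4$ and $n\geq2$ we construct volume preserving diffeomorphisms $F$, arbitrarily close to the identity in $C^1$, for which the optimal plan is unique and splits mass. The Monge problem then has no solution. The construction is impossible for $m\leq3$, or with $C^{1,\alpha}$ in place of $C^1$. In continuous time we obtain smooth maps, arbitrarily $C^1$-close to the identity, for which no optimal generalized flow is a flow of homeomorphisms. For $n\geq3$ no shortest path of volume preserving diffeomorphisms joins these maps to the identity. Thus Shnirelman's non-existence phenomenon occurs in every $C^1$ neighbourhood of the identity.
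\end{abstract}

\section{INTRODUCTION}

Given probability measures $\mu_0,\ldots,\mu_{m-1}$ on a compact set $\Omega\subset\R^n$ and a continuous cost $c$ on $\Omega^m$, the multi-marginal Kantorovich problem is
\begin{equation}\label{KP}
\min\Big\{\int c\,d\gamma:\ \gamma\in P(\Omega^m)\text{ has marginals }\mu_0,\ldots,\mu_{m-1}\Big\}.\tag{KP}
\end{equation}
The Monge problem admits only plans induced by maps:
\begin{equation}\label{MP}
\inf\Big\{\int c(x,T_1x,\ldots,T_{m-1}x)\,d\mu_0:\ (T_k)_\sharp\mu_0=\mu_k\Big\}.\tag{MP}
\end{equation}
If $\mu_0$ has no atoms the two values agree \cite{Pratelli}, so \eqref{MP} is solvable exactly when some solution of \eqref{KP} is induced by a map. For absolutely continuous $\mu_0$ this holds for the quadratic costs of Brenier \cite{Brenier91} and of Gangbo and \'Swi\c{e}ch \cite{GS}, and for costs which are twisted on splitting sets \cite{KimPass}. Further classes of costs appear in \cite{PVgraph}.

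We are concerned with the cost
\begin{equation}\label{cost}
c(x_0,\ldots,x_{m-1})=\sum_{k=0}^{m-1}|x_{k+1}-x_k|^2,\qquad x_m:=F(x_0).
\end{equation}
In the \emph{incompressible case}, each $\mu_k$ is Lebesgue measure on $\Omega=[0,1]^n$ and $F$ preserves volume. Then \eqref{MP} discretizes Arnold's problem of joining the identity to $F$ by a shortest path of volume preserving maps \cite{Arnold}, and \eqref{KP} discretizes Brenier's relaxation of it \cite{Brenier89}. This discretization underlies the numerical methods of \cite{BCN}\cite{MM}.

Two classical results frame the problem in continuous time. Ebin and Marsden \cite{EM} solved it, on smooth compact manifolds, for $F$ near the identity in $H^s$, $s>n/2+1$. By \cite{Brenier89}, such short Euler flows are also optimal among generalized flows. On the other hand, Shnirelman \cite{Sh85} found diffeomorphisms of the three dimensional cube with no shortest path. Rescaling brings his examples close to the identity in $C^0$, but does not reduce their derivatives. The classical examples of mass splitting, such as the half turn of a disc \cite{Brenier89}\cite{BFS}, are also far from the identity in $C^1$.

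Pass and Vargas-Jim\'enez \cite{PV} raised the question of whether the discrete problem has unique Monge solutions for $F$ near the identity. For $m\leq3$, closeness in $C^1$ suffices. For $m\geq4$ they found non-Monge solutions with linear $F$, using marginals which differ from one another. This leaves the incompressible case open. Friesecke \cite{Friesecke} has since exhibited mass splitting in that case in dimension one, where no measure preserving map other than the identity is $C^1$-close to it.

We prove that, in the incompressible case, for all $m\geq4$ and $n\geq2$, every $C^1$ neighbourhood of the identity contains a diffeomorphism for which \eqref{KP} has a unique solution and \eqref{MP} has none (Theorem \ref{main}). The method also applies in continuous time. There it gives smooth maps, arbitrarily $C^1$-close to the identity, with a gap between the problems of Arnold and Brenier when $n=2$ (Theorem \ref{cont}), and with no shortest path when $n\geq3$ (Corollary \ref{nopath}).

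The mechanism is that $DF$ does not control the derivatives of the intermediate maps. Through many small perturbations at widely separated scales, we move these derivatives, at one point, along a prescribed path. Meanwhile $DF$ stays near $I$ and the flow stays optimal. The path leads to a degenerate linear configuration like those of \cite{PV}. One more perturbation gives a particle a second minimizing trajectory, and a fixed point argument sends mass along it. Accumulation of strain over many scales is familiar from the $C^1$ ill-posedness of the Cauchy problem for the Euler equations \cite{BL}\cite{ElM}. Here it must be reconciled with a constrained endpoint and with global optimality. The use of braiding in the plane, and of product maps in higher dimensions, goes back to Shnirelman \cite{Sh85}\cite{Sh94}.

Section 2 contains definitions and an elliptic estimate. Section 3 records the positive results which locate the threshold. Section 4 constructs the non-Monge solutions, and Section 5 treats continuous time.

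\section{DEFINITIONS AND PRELIMINARIES}

All constructions take place in the plane, and $\Omega$ is a square. We write $R_\theta$ for the rotation through $\theta$, and $J=R_{\pi/2}$. Let $\Gamma$ be the group generated by the reflections in the sides of $\Omega$. A map of $\R^2$ is \emph{symmetric} if it commutes with $\Gamma$. A vector field $W$ is symmetric if $W\circ g=(Dg)W$ for $g\in\Gamma$. The words \emph{even} and \emph{odd}, for functions on $\R^2$, refer to these reflections.

A symmetric $C^1$ map with positive Jacobian differs from the identity by a periodic field. It is therefore a diffeomorphism of $\R^2$. It preserves each mirror line, and hence $\Omega$. A symmetric curl free field has mean zero over a period, so it is the gradient of an even function. We use the antisymmetric bracket
\[
[U,V]=\curl(DU^TV)=\partial_2U\cdot\partial_1V-\partial_1U\cdot\partial_2V.
\]

\begin{definition}
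A \emph{linear flow} is a sequence $A=(A_0=I,A_1,\ldots,A_m)$ in $SL_2(\R)$ such that $A_k^TA_{k+1}=H_k+\omega J$ for $0\leq k<m$, with $H_k$ symmetric positive definite and $\omega$ independent of $k$. A \emph{flow} is a sequence $T=(T_0=Id,T_1,\ldots,T_m)$ of smooth symmetric maps such that $DT(x)$ is a linear flow for every $x$.
\end{definition}

A flow satisfies
\begin{equation}\label{euler}
[T_k,T_{k-1}+T_{k+1}]=0,\qquad 0<k<m.
\end{equation}
Any symmetric diffeomorphisms satisfying \eqref{euler} have even \emph{pressures} $p_k$, defined by
\[
\nabla p_k\circ T_k=2T_k-T_{k-1}-T_{k+1},\qquad 0<k<m.
\]
The action of a path is $\mathcal A_p(x_0,\ldots,x_m)=\sum|x_{k+1}-x_k|^2-2\sum p_k(x_k)$. A \emph{variation} is a sequence $\eta$ with $\eta_0=\eta_m=0$, normed by $|\eta|^2=\sum|\eta_{k+1}-\eta_k|^2$. Define the \emph{excess}
\begin{align}
E(x,\eta)&=\mathcal A_p(Tx+\eta)-\mathcal A_p(Tx)\nonumber\\
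&=|\eta|^2-2\sum_k\int_0^1(1-u)\,D^2p_k(T_kx+u\eta_k)[\eta_k,\eta_k]\,du,\label{excess}
\end{align}
and set $\kappa(T)=\inf\{E(x,\eta)/|\eta|^2:x\in\Omega,\ \eta\neq0\}$. If $F=T_m$, every plan with uniform marginals satisfies
\begin{equation}\label{dual}
\int c\,d\gamma=\int E\big(x_0,(x_k-T_kx_0)_k\big)\,d\gamma+\text{constant}.
\end{equation}
Consequently, if $E\geq0$ and some admissible plan is concentrated on $\{E=0\}$, the solutions of \eqref{KP} are exactly the admissible plans concentrated there.

For a linear flow the matrices $P_k=(2A_k-A_{k-1}-A_{k+1})A_k^{-1}$ are symmetric. They equal $D^2p_k(T_kx)$ when $A=DT(x)$. Put
\[
(\cJ_Aw)_k=2w_k-w_{k-1}-w_{k+1}-P_kw_k,\qquad \cI_A(\eta)=|\eta|^2-\sum_k\eta_k\cdot P_k\eta_k,
\]
and $\lambda(A)=\inf\cI_A(\eta)/|\eta|^2$. The kernel of $\cI_A$ consists of the variations with $\cJ_A\eta=0$.

Let $h_k(\xi)=J\xi\cdot H_kJ\xi$, and let $\zeta_k$ be the root of $z\mapsto h_k(z,1)$ in the upper half plane $\mathbb H$. Since $\det H_k=1-\omega^2$, the pair $(\omega,\zeta)\in(-1,1)\times\mathbb H^m$ is a global system of coordinates for linear flows. We measure distances in these coordinates. We call $A$ \emph{generic} if the $\zeta_k$ are distinct.

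\emph{Rescaling by $L\geq1$} replaces $\Omega,T_k,p_k$ by $L\Omega$, $LT_k(\cdot/L)$, $L^2p_k(\cdot/L)$; we keep the same letters. It preserves $\kappa$ and the values taken by $DT$ and $D^2p$. It makes each derivative of $DT$ and $D^2p$ of size $O(1/L)$.

Fix an integer $r\geq1$ and $\alpha\in(0,1)$. Let $\cX$ be the space of symmetric fields, and $\cY$ the space of periodic functions of mean zero, with the norms
\[
\|W\|_\cX=\|W\|_{L^2}+\|W\|_{C^{r,\alpha}},\qquad\|a\|_\cY=\|\nabla\Delta^{-1}a\|_{L^2}+\|a\|_{C^{r-1,\alpha}}.
\]
The $L^2$ norms are taken over a period. The expressions $[V,W]$ and $\det DW$ have divergence form. They are therefore bounded bilinear and quadratic maps from $\cX$ to $\cY$, uniformly in $L$.

\begin{lemma}\label{lin}
Let $B(x)$ be a field of $2N\times2N$ matrices taking $N$-tuples of symmetric fields to $N$-tuples of symmetric fields. Assume $\|B\|_{C^{r,\alpha}}\leq K$ and $u\cdot Bu\geq|u|^2/K$. For odd $a_k\in\cY$ and even $b_k\in\cY$, the system
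\[
\curl(Bu)_k=a_k,\qquad\dv u_k=b_k,\qquad1\leq k\leq N,
\]
has a unique solution in $\cX^N$, and $\|u\|_\cX\leq C(\|a\|_\cY+\|b\|_\cY)$ with $C=C(K,N,r,\alpha)$.
\end{lemma}
\begin{proof}
The first equation says that $Bu=J\nabla\Delta^{-1}a+\nabla q$ with $q$ even. The second is then a coercive system in divergence form for $q$. The Lax--Milgram theorem gives existence, uniqueness and the $L^2$ bound. Schauder theory gives $u\in C^{r,\alpha}$. The first order system for $u$ is elliptic, so the interior estimate \cite{DN}
\[
\|u\|_{C^{r,\alpha}(B_1)}\leq C\big(\|(a,b)\|_{C^{r-1,\alpha}(B_2)}+\|u\|_{L^2(B_2)}\big)
\]
holds on all concentric discs of radii $1$ and $2$. This completes the bound.
\end{proof}

Our nonlinear equations have the form $\mathcal LW+\mathcal Q(W)=y$, with $\mathcal L$ invertible and $\mathcal Q$ quadratic. For small $y$ the contraction principle gives a unique small solution. It is continuous in $y$ and equals $\mathcal L^{-1}y+O(\|y\|^2)$. The constants depend only on $\|\mathcal L^{-1}\|$ and $\|\mathcal Q\|$. If $T$ and $T'=T+W$ both satisfy \eqref{euler}, their pressures are related by
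\begin{equation}\label{dp}
\nabla(p'_k-p_k)\circ T_k'=2W_k-W_{k-1}-W_{k+1}-\int_0^1D^2p_k(T_k+uW_k)W_k\,du.
\end{equation}

\begin{lemma}\label{bvp}
Let $T$ be a flow with $\lambda(DT(x))>0$ for all $x$, rescaled by $L$. Let $F'$ be a symmetric map and $d_k$ even functions for which
\[
\delta=\|F'-T_m\|_\cX+\sum_{0<k<m}\|d_k-1\|_\cY
\]
is small. There is a unique $T'$ near $T$ with $T'_0=Id$, $T'_m=F'$, satisfying \eqref{euler} and $\det DT_k'=d_k$ for $0<k<m$. Moreover $\|T'-T\|_\cX+\|\nabla(p'-p)\|_\cX\leq C\delta$. The constants do not depend on $L$.
\end{lemma}
\begin{proof}
The equations are quadratic in $W=T'-T$. Their linear parts are
\[
-\curl\big(DT_k^T(\cJ_{DT(x)}W)_k\big),\qquad\dv(DT_k^{-1}W_k),\qquad W_m.
\]
Move $W_m$ to the right hand side and set $u_k=DT_k^{-1}W_k$. Lemma \ref{lin} applies, since $u\cdot Bu=\cI_{DT(x)}(DT\,u)$. The bound on the pressure follows from \eqref{dp}.
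\end{proof}

\section{MONGE SOLUTIONS}

As noted in \cite{PV}, the cost \eqref{cost} is twisted on splitting sets for $m\leq3$ whenever $DF+DF^T>0$. So for $m\leq3$ the solution is unique and of Monge type throughout a $C^1$ neighbourhood of the identity. For any $m$, the argument of \cite{EM} and \cite{Brenier89} has the following discrete form. We include it only for comparison with the examples below, which are also symmetric.

\begin{proposition}
Let $m\geq2$ and $\alpha\in(0,1)$. If $F$ is symmetric, area preserving and sufficiently close to the identity in $C^{1,\alpha}$, then \eqref{KP} with uniform marginals has a unique solution, and it is induced by a map.
\end{proposition}
\begin{proof}
Apply Lemma \ref{bvp} with $r=L=1$, $T_k=Id$ and $d_k=1$. The resulting $D^2p'_k$ are uniformly small, so $E'\geq|\eta|^2/2$ by \eqref{excess}. Now use \eqref{dual}.
\end{proof}

\section{NON-MONGE SOLUTIONS}

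\begin{theorem}\label{main}
Let $n\geq2$, $m\geq4$ and $r\geq3$ be integers, and let $\varepsilon>0$. There is a volume preserving $C^r$ diffeomorphism $F$ of $[0,1]^n$, with $\|F-Id\|_{C^1}<\varepsilon$, such that \eqref{KP} with cost \eqref{cost} and uniform marginals has exactly one solution. This solution divides the mass at each point of a nonempty open set between two different paths. In particular, \eqref{MP} has no solution.
\end{theorem}

Symmetric maps fix the corners of $\Omega$. It is therefore enough to obtain $\sup|DF-I|<\varepsilon$ for arbitrary $\varepsilon$.

\subsection{A degenerate linear flow.}

\begin{lemma}\label{path}
There are a flow $T^0$ with $\kappa(T^0)>0$, an interior point $o$ of $\Omega$, and a path $\mathcal P$ of generic linear flows from $DT^0(o)$ to some $A^*$, such that:
\begin{enumerate}
\item $\lambda>0$ on $\mathcal P$ before its endpoint, $\lambda(A^*)=0$, and $\ker\cI_{A^*}$ is one dimensional;
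\item $|A_m-I|<\varepsilon$ on the compact set $\cK=\mathcal P\cup DT^0(\Omega)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T^0_k$ rotate the circle of radius $u$ about the centre of $\Omega$ through the angle $k\psi(u)$, where $\psi\in C_c^\infty(0,1/4)$ is $C^1$-small and has a simple zero. The second difference of $T^0$ is a radial field evaluated at $T_k^0$. So $T^0$ is a flow, with $DT^0$ near the trivial linear flow and $\kappa(T^0)>0$. Let $o$ be the top of the circle on which $\psi$ has its simple zero. Then $DT_k^0(o)=\left(\begin{smallmatrix}1&kb\\0&1\end{smallmatrix}\right)$ with $b\neq0$. The first row of $H_k$ is $(1,(k+\frac12)b)$, so this linear flow is generic.

We next use a discrete version of Kirchhoff's rotating ellipse. Put $\varphi=2\pi/m$ and $\theta=\varphi-\delta$ with $\delta>0$ small. Since $m\geq4$, we have $\cos\varphi\geq0$ and $\cos\theta>0$. For $a\geq1$ set
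\[
\Lambda=\diag(a,1),\qquad\bar a=\tfrac12(a+a^{-1}),\qquad A_k=R_{k\theta}\Lambda R_{-k\varphi}\Lambda^{-1}.
\]
Then $A_m=R_{-m\delta}$ for every $a$, and $A_k=R_{-k\delta}$ for $a=1$. The matrices $A_{k+1}A_k^{-1}=R_{k\theta}A_1R_{-k\theta}$ have positive trace and skew part $\omega J$, where
\[
\omega=\sin\theta\cos\varphi-\bar a\cos\theta\sin\varphi<0.
\]
Hence $A$ is a linear flow for $1\leq a<a_1$, where $a_1$ is the value at which $\omega=-1$. Direct multiplication gives $2I-P_k=R_{k\theta}UR_{-k\theta}$, with
\[
U=2\cos\theta\cos\varphi\,I+2\sin\theta\sin\varphi\,\diag(a^{-1},a).
\]
On the variation $\eta_k=\sin(k\pi/m)R_{k\theta}(1,0)^T$, the form $\cI_A$ has the sign of
\[
a^{-1}\sin\theta\sin\varphi-\cos\theta\big(\cos\tfrac\pi m-\cos\varphi\big).
\]
At $a_1$ we have $\bar a=(1+\sin\theta\cos\varphi)/(\cos\theta\sin\varphi)>5/3$ for small $\delta$. Thus $a_1>3$, $\bar a/a_1<5/9$, and
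\[
\frac{\sin\theta\sin\varphi}{a_1\cos\theta}\leq\frac59\,\frac{\sin\theta\sin^2\varphi}{1+\sin\theta\cos\varphi}\leq\frac59(1-\cos\varphi)<\cos\frac\pi m-\cos\varphi.
\]
The last inequality is equivalent to $\cos(\pi/m)>1/8$. So $\lambda(A)<0$ at some $a_2<a_1$.

We claim that $\dim\ker\cI_A\leq1$ for $1\leq a\leq a_2$. Otherwise every solution of $\cJ_A\eta=0$, with free endpoints, has $\eta_m=A_m\eta_0$. In the variables $y_k=R_{-k\theta}\eta_k$ this reads $y_m=y_0$, and the equation is
\[
R_\theta y_{k+1}+R_{-\theta}y_{k-1}=Uy_k.
\]
This equation is autonomous, so all its solutions would be $m$-periodic. Its multipliers $e^{i\vartheta}$ satisfy
\[
4\cos^2\vartheta-2\cos\theta\,(\tr U)\cos\vartheta+\det U-4\sin^2\theta=0.
\]
One root is $\cos\vartheta=\cos\varphi$. The other is therefore $\cos\varphi-2\omega\sin\theta>\cos(2\pi/m)$. Periodicity forces it to be $1$, with two independent constant solutions. Then $U=2\cos\theta\,I$, so $a=1$ and $\cos\delta=\cos\theta$, which is false.

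Join $DT^0(o)$ to the flow with $a=1$ by a short path, and continue up to $a_2$. The non-generic flows form a finite union of submanifolds of codimension two. A small perturbation fixing the initial point therefore makes the whole path generic. It preserves $\dim\ker\cI_A\leq1$, by upper semicontinuity. Stop the path at the first zero of $\lambda$.
\end{proof}

\subsection{Perturbations at small scales.}

From now on the origin is placed at $o$. We use discrete analogues of the Kelvin waves on a linear Euler flow \cite{CC}. For a linear flow $A$ and $\xi\neq0$, let
\[
v=J\xi,\qquad V_k(\xi)=\Big(\sum_{l<k}\frac1{h_l(\xi)}\Big)A_kv.
\]
Then
\begin{equation}\label{M}
A_k^T(\cJ_AV)_k=\frac{(H_{k-1}-\omega J)v}{h_{k-1}(\xi)}-\frac{(H_k+\omega J)v}{h_k(\xi)}=:M_k(\xi)\,\xi,
\end{equation}
because the middle expression is orthogonal to $v$. The scalar $M_k$ is rational and homogeneous of degree $-2$.

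Let $\mathcal S$ be the space of real functions $f=\int e^{ix\cdot\xi}\hat f\,d\xi$ with $\hat f\in C_c^\infty(\R^2\setminus\{0\})$. For $f\in\mathcal S$ define real Schwartz fields $w_k$ and functions $q_k$ by $\hat w_k=iV_k\hat f$ and $\hat q_k=M_k\hat f$. They satisfy $w_0=0$ and
\begin{equation}\label{wave}
\begin{gathered}
\curl(A_k^Tw_{k+1}-A_{k+1}^Tw_k)=-f,\qquad\dv(A_k^{-1}w_k)=0,\\
A_k^T(\cJ_Aw)_k=\nabla q_k.
\end{gathered}
\end{equation}
Put
\[
Q_A(x,\eta)=2\sum_k\big(q_k(x+A_k^{-1}\eta_k)-q_k(x)-\nabla q_k(x)\cdot A_k^{-1}\eta_k\big).
\]
Taylor's formula and the decay of $q_k$ give
\begin{equation}\label{decay}
|Q_A(x,\eta)|\leq C|\eta|^2/(1+|x|+|\eta|).
\end{equation}
Fix $\delta_0>0$ such that $A_k$ and $H_k^{-1}$ are bounded on the $2\delta_0$-neighbourhood of $\cK$.

\begin{lemma}\label{insert}
For each $f\in\mathcal S$ there is $\rho_0>0$ with the following property. Let $T$ be a flow with $DT(\Omega)$ within distance $\delta_0$ of $\cK$. Let $A=DT(0)$ and $0<\rho_1<\rho_0$. After rescaling $T$ by a sufficiently large $L$, there are flows $T^\rho$, depending continuously in $C^3$ on $\rho\in[\rho_1,\rho_0]$, such that for $x\in\Omega$:
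\begin{enumerate}
\item[(a)] $DT^\rho(x)=DT(x)+\rho Dw(x)+O(\rho^2)$, and $DT(x)=A+O(\rho^2)$ if $|x|\leq1/\rho$;
\item[(b)] $E^\rho(x,\eta)=E(x,\eta)-\rho Q_A(x,\eta)+O(\rho^2)|\eta|^2$ for all $\eta$;
\item[(c)] for $|x|+|\eta|\leq1/\rho$,
\[
E^\rho(x,\eta)=\cI_A(\eta)-\rho Q_A(x,\eta)+\sum_k\eta_k\cdot\mathcal R_k(x,\eta_k)\eta_k,
\]
where the matrices $\mathcal R_k$ are $O(\rho^2)$ in $C^2$.
\end{enumerate}
The implied constants do not depend on $T$, $\rho_1$ or $L$.
\end{lemma}
\begin{proof}
Take $r=3$. Sum the images of $w,f,q$ under $\Gamma$ to obtain a symmetric field $\tilde w$, an odd function $\tilde f$ and an even function $\tilde q$. The norms $\|\tilde w\|_\cX$ and $\|\tilde f\|_\cY$ are bounded for large $L$. We solve
\[
[T^\rho_k,T^\rho_{k+1}]=[T_k,T_{k+1}]-\rho\tilde f,\qquad\det DT^\rho_{k+1}=1,\qquad0\leq k<m,
\]
for $W=T^\rho-T$ with $W_0=0$. These equations are quadratic, with linear part
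\[
\mathcal LW=\big(\curl(DT_k^TW_{k+1}-DT_{k+1}^TW_k),\ \dv(DT_{k+1}^{-1}W_{k+1})\big)_k.
\]
We invert $\mathcal L$ one step at a time, by Lemma \ref{lin} with $B=H_k+\omega J$. Once $L$ is large, the bound on $\mathcal L^{-1}$ depends only on $\cK$ and $\delta_0$.

As $L\to\infty$, $DT\to A$ smoothly on bounded sets. Since $w$ decays rapidly, \eqref{wave} gives $\mathcal L\tilde w=(-\tilde f,0)+o(1)$ in $\cY$. Hence $W=\rho\tilde w+O(\rho^2)$ in $\cX$ for large $L$. This proves (a). Each $T^\rho_{k+1}$ solves an elliptic system with smooth data, so it is smooth by induction on $k$.

By \eqref{dp} and \eqref{wave},
\[
\nabla p_k^\rho=\nabla p_k+\rho\nabla(\tilde q_k\circ T_k^{-1})+O(\rho^2)\quad\text{in }C^3(\R^2).
\]
Insert this in \eqref{excess}. Replacing $T_k^\rho x$ by $T_kx$ in the Hessians changes them by $O(\rho^2)$, because the derivatives of $D^2p_k$ are $O(1/L)$. As $L\to\infty$, on bounded sets of $(x,\eta)$,
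\begin{align*}
D^2p_k(T_kx+u\eta_k)&\longrightarrow P_k,\\
D^2(\tilde q_k\circ T_k^{-1})(T_kx+u\eta_k)&\longrightarrow A_k^{-T}D^2q_k(x+uA_k^{-1}\eta_k)A_k^{-1}
\end{align*}
smoothly. This gives (c), and (b) for $|x|+|\eta|\leq1/\rho$. The contribution of $\tilde q$ to the excess also obeys the bound \eqref{decay}, since each $x\in\Omega$ is at least as close to $0$ as to any other point of $\Gamma0$. For $|x|+|\eta|>1/\rho$, both that contribution and $Q_A$ are therefore $O(\rho)|\eta|^2$. This completes (b).
\end{proof}

\begin{proposition}\label{steer}
There are flows $T^\nu$ such that $A^\nu=DT^\nu(0)\to A^*$, $\lambda_\nu=\lambda(A^\nu)>0$, and
\[
\kappa(T^\nu)\geq(1-o(1))\lambda_\nu,\qquad\sup_{x\in\Omega}\dist(DT^\nu(x),\cK)\to0.
\]
\end{proposition}
\begin{proof}
\emph{Step 1.} At a generic $A$, the vectors $Dw(0)$, $f\in\mathcal S$, are dense in the tangent space to the linear flows.

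They are tangent by \eqref{wave}. Write a tangent vector as $(A_kN_k)_k$, with $N_k$ traceless and $N_0=0$, and identify it with the increments $(N_{k+1}-N_k)_k$. The closure of the set of vectors $Dw(0)$ is then the closed span of $(v\otimes\xi/h_k(\xi))_k$, $\xi\neq0$. A linear relation among these has the form $\sum n_k(\xi)/h_k(\xi)\equiv0$ with quadratic forms $n_k$. The $h_k$ have no common roots, so $n_k=c_kh_k$ with $\sum c_k=0$. The span thus has dimension $3m-(m-1)=2m+1$, as required.

\emph{Step 2.} Fix $0<\ell<\kappa(T^0)$ and $0<\delta<\min(\ell^2,\delta_0/3)$. Let $B^\ell$ be the first point of $\mathcal P$ where $\lambda=\ell$. Choose a connected open neighbourhood $\mathcal U$ of the part of $\mathcal P$ up to $B^\ell$, consisting of generic flows with $\lambda>\ell-\delta$ and $\dist(\cdot,\cK)<\delta$. Define
\begin{align*}
d(T)&=\max\Big\{0,\ \ell-\delta-\kappa(T),\ \sup_\Omega\dist(DT,\cK)-\delta\Big\},\\
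\underline d(A)&=\lim_{u\downarrow0}\ \inf\{d(T):|DT(0)-A|<u\}.
\end{align*}
The function $\underline d$ is lower semicontinuous and vanishes at $DT^0(0)$.

Lemma \ref{insert} and \eqref{decay} give
\[
\kappa(T^\rho)\geq\min\{\kappa(T),\ \lambda(DT(0))-C\rho\}-C\rho^2.
\]
Also, $DT^\rho(x)$ is within $C\rho$ of $DT(0)$ if $|x|\leq1/\rho$, and within $C\rho^2$ of $DT(x)$ otherwise. Let $A\in\mathcal U$ with $\underline d(A)<\delta$. Apply these estimates to a flow with $|DT(0)-A|<\rho^2$ and $d(T)<\underline d(A)+\rho^2$. By Step 1 we obtain, for a dense set of directions $X$ and all small $\rho>0$, linear flows
\begin{equation}\label{move}
A'=A+\rho X+o(\rho)\qquad\text{with}\qquad\underline d(A')\leq\underline d(A)+C_X\rho^2.
\end{equation}

\emph{Step 3.} Suppose that the closed ball of radius $2u$ about $B$ lies in $\mathcal U$, and that $\underline d$ has a zero at distance less than $u$ from $B$. For $K>u/\delta$ put $\Theta(A)=|A-B|+K\underline d(A)$ on this ball. Ekeland's variational principle \cite{Ekeland} provides $A$ with
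\[
\Theta(A)<u,\qquad\Theta(A')\geq\Theta(A)-\tfrac12|A'-A|\quad\text{for all }A'\text{ in the ball}.
\]
If $A\neq B$, then \eqref{move}, with $X$ close to $(B-A)/|B-A|$, contradicts this. So $A=B$ and $\underline d(B)<u/K$. Letting $K\to\infty$ gives $\underline d(B)=0$.

The zero set of $\underline d$ is therefore open and closed in $\mathcal U$, and $\underline d(B^\ell)=0$. Since $B^\ell\to A^*$ as $\ell\to0$, the proposition follows.
\end{proof}

\subsection{A second minimizing path.}

In this subsection $M_k$ and $V_k$ are those of $A^*$. Let $e$ be a unit vector in $\ker\cI_{A^*}$, and put
\[
j_k=(A_k^*)^{-1}e_k,\qquad b_l(\xi)=\sum_kM_k(\xi)(j_k\cdot\xi)^l.
\]

\begin{lemma}\label{indep}
We have $b_1\neq0$ almost everywhere. The functions $\xi_1b_2$, $\xi_2b_2$, $b_3$ are linearly independent.
\end{lemma}
\begin{proof}
Since $e$ solves a second order recurrence, $e_1$ and $e_{m-1}$ are nonzero. Summation by parts gives $b_1=\sum e_k\cdot(\cJ_{A^*}V)_k=-e_{m-1}\cdot V_m$. This proves the first claim.

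Suppose that $\sum_kM_k(\xi)(j_k\cdot\xi)^2\,(a+a_0j_k)\cdot\xi\equiv0$, with $a\in\R^2$ and $a_0\in\R$. By \eqref{M} and genericity, $M_1$ has a pole at $\xi=(\zeta_0,1)$ and no other $M_k$ does. No nonzero real vector annihilates this $\xi$. Hence $a+a_0j_1=0$. The pole at $(\zeta_{m-1},1)$ likewise gives $a+a_0j_{m-1}=0$.

It remains to see that $j_1\neq j_{m-1}$. The Wronskian $(A_k^*)^Te_{k+1}-(A_{k+1}^*)^Te_k$ is independent of $k$, so
\[
(H_0+\omega J)j_1=-(H_{m-1}-\omega J)j_{m-1}.
\]
If $j_1=j_{m-1}$, then $(H_0+H_{m-1})j_1=0$, which is impossible.
\end{proof}

For $f\in\mathcal S$ define $\phi_f(x,s)=Q_{A^*}(x,se)/s^2$. This function is linear in $f$, extends smoothly to $\R^2\times\R$, and tends to zero at infinity.

\begin{lemma}\label{profile}
There is $f\in\mathcal S$ for which $\phi=\phi_f$ has maximum $1$, attained at a single point $(x^*,s^*)$, and such that at this point
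\begin{enumerate}
\item[(i)] $s^*\neq0$ and $D^2\phi$ is negative definite;
\item[(ii)] $\partial_s^2\phi\neq j_k\cdot\nabla_x\partial_s\phi$ for $0<k<m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\xi^k=j_k\cdot\xi$. Then $\phi_f(x,s)=\int e^{ix\cdot\xi}\sigma_s(\xi)\hat f\,d\xi$, where
\[
\sigma_s=\frac2{s^2}\Sigma_s,\qquad\Sigma_s(\xi)=\sum_kM_k(\xi)\big(e^{is\xi^k}-1-is\xi^k\big).
\]
As $R\to0$, we have $\sigma_s(R\xi)=-b_2(\xi)-\frac{isR}3b_3(\xi)+O(R^2)$, and this may be differentiated in $s$. By Lemma \ref{indep} there is no nontrivial relation $i(a\cdot\xi)\sigma_s+a_0\partial_s\sigma_s\equiv0$. Thus $f\mapsto\nabla\phi_f(x,s)$ maps $\mathcal S$ onto $\R^3$, for every $(x,s)$.

Start from any $f$ with $\sup\phi_f>0$. Under small perturbations the maxima stay in a fixed compact set. A finite dimensional subspace of $\mathcal S$ gives the above surjectivity on a neighbourhood of that set. By parametric transversality, almost every small perturbation in this subspace has only nondegenerate critical points there, and none with $s=0$. There are then finitely many maxima.

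For $s\neq0$ we have $R\sigma_s(R\xi)\to-2ib_1(\xi)/s$ as $R\to\infty$. If $\phi_f(x,s)=\phi_f(x',s')$ for all $f$, with $ss'\neq0$, it follows that $e^{iR(x-x')\cdot\xi}\to s/s'$ for almost every $\xi$. Hence $(x,s)=(x',s')$. We may therefore perturb once more to make the maximum unique. This proves (i), which is stable under small perturbations.

Fix $k$. We claim that the functional $f\mapsto\partial_s(\partial_s-j_k\cdot\nabla_x)\phi_f(x^*,s^*)$ is not a combination of the components of $\nabla\phi_f(x^*,s^*)$. Otherwise, at $s=s^*$, the function
\[
\partial_s(\partial_s-i\xi^k)\Sigma_s=-\sum_lM_l\,\xi^l(\xi^l-\xi^k)e^{is\xi^l}-\xi^kb_1
\]
would be a combination of $\Sigma_s$, $\partial_s\Sigma_s$, $\xi_1\Sigma_s$ and $\xi_2\Sigma_s$. These four have limits along each ray $R\xi$ as $R\to\infty$. The trigonometric sum $\sum_lM_l\xi^l(\xi^l-\xi^k)e^{iRs\xi^l}$ would then have a limit, and so be constant in $R$. Its derivative at $R=0$ gives $b_3=\xi^kb_2$, contrary to Lemma \ref{indep}.

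We can thus achieve (ii) by small perturbations which keep $(x^*,s^*)$ critical. Finally, multiply $f$ by a positive constant.
\end{proof}

Fix this $f$. Apply Lemma \ref{insert} to $T^\nu$ with $\rho=\tau\lambda_\nu$, $\frac12\leq\tau\leq2$, and call the resulting flows $T^{\nu,\tau}$. Take the rescaling so large that the distance from each $T_k^\nu(0)$ to $\partial\Omega$ tends to infinity with $\nu$. For large $\nu$ we have $\sup|DT_m^{\nu,\tau}-I|<\varepsilon$.

Let $e^\nu\to e$ be unit eigenvectors of $\cI_{A^\nu}$ with eigenvalue $\lambda_\nu$. These forms are uniformly positive on $(e^\nu)^\perp$. We use coordinates $(s,y)$ given by
\begin{equation}\label{coord}
\eta=s\big(e^\nu+\sqrt{\lambda_\nu}\,y\big),\qquad y\perp e^\nu.
\end{equation}
Let $\cN$ be the set of $(x,\eta)$ with $|x-x^*|+|s-s^*|+|y|<\delta$.

\begin{proposition}\label{touch}
For each sufficiently small $\delta>0$ there is $c>0$ such that the following hold for large $\nu$.
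\begin{enumerate}
\item[(i)] If $|\tau-1|\leq c$, the excess of $T^{\nu,\tau}$ satisfies $E\geq c\lambda_\nu|\eta|^2$ for $x\in\Omega$ and $(x,\eta)\notin\cN$.
\item[(ii)] There are $\tau_\nu\to1$ with $\kappa(T^{\nu,\tau_\nu})=0$, and $\kappa(T^{\nu,\tau})<0$ for $\tau_\nu<\tau\leq1+c$.
\item[(iii)] For $\tau=\tau_\nu$, $E$ has exactly one zero $(\bar x,\bar\eta)$ in $\cN$, and its Hessian there is positive definite. If $\eta(x)$ is the local minimizer of $E(x,\cdot)$ near $\bar\eta$, then each map $x\mapsto T_k^{\nu,\tau_\nu}x+\eta_k(x)$ has invertible derivative at $\bar x$.
\end{enumerate}
\end{proposition}
\begin{proof}
If (i) fails, then along a subsequence there are $\tau\to1$ and $(x,\eta)\notin\cN$, $\eta\neq0$, with $\limsup E/(\lambda_\nu|\eta|^2)\leq0$. Lemma \ref{insert}(b) and Proposition \ref{steer} give $\liminf Q_{A^\nu}/|\eta|^2\geq1$. By \eqref{decay}, $(x,\eta)$ stays bounded. Lemma \ref{insert}(c) then gives $\cI_{A^\nu}(\eta)\leq C\lambda_\nu|\eta|^2$. So $\eta$ has the form \eqref{coord} with $y$ bounded, and
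\[
\frac{E}{\lambda_\nu|\eta|^2}=1-\phi(x,s)+\cI_{A^\nu}(y)+o(1).
\]
This forces $y\to0$ and $(x,s)\to(x^*,s^*)$, a contradiction.

On $\cN$, Lemma \ref{insert}(c) gives
\begin{equation}\label{limit}
E/\lambda_\nu=s^2\big(1-\tau\phi(x,s)+\cI_{A^\nu}(y)\big)+o(1)
\end{equation}
in $C^2$ with respect to $(x,s,y)$, uniformly in $\tau$. Fix $u\in(0,c)$. For large $\nu$ we obtain $\kappa>0$ on $[1-c,1-u]$ and $\kappa<0$ on $[1+u,1+c]$. Since $\kappa$ is continuous in $\tau$, its largest zero in $[1-c,1+c]$ satisfies (ii).

For $\tau=1$, the main term in \eqref{limit} has positive definite Hessian at $(x^*,s^*,0)$. For small $\delta$ and large $\nu$, the excess at $\tau_\nu$ is therefore uniformly convex on $\cN$ in these coordinates. By (i) and (ii) it has exactly one zero there, which tends to $(x^*,s^*,0)$. Differentiate the equations for the minimizer in $(s,y)$ with respect to $x$. This shows that the derivative in (iii) tends to
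\[
A_k^*(I+j_k\otimes a),\qquad a=-\frac{\nabla_x\partial_s\phi}{\partial_s^2\phi}(x^*,s^*).
\]
Its determinant is $1+j_k\cdot a$, which is nonzero by Lemma \ref{profile}(ii).
\end{proof}

\subsection{Splitting the mass.}

So far only one particle has two minimizing paths. We now modify $F$ so that a whole disc of particles does, and send a small fraction of them along the second path.

\begin{proof}[Proof of Theorem \ref{main}]
Fix $T=T^{\nu,\tau_\nu}$ with $\nu$ large, and put $F=T_m$. Move the origin to $\bar x$. By Proposition \ref{touch}, $E/|\eta|^2$ has a positive lower bound outside any neighbourhood of $(0,\bar\eta)$. In particular $\lambda(DT(x))>0$ everywhere. The path $T(0)+\bar\eta$ lies in the interior of $\Omega$. Since $\bar\eta$ is close to $s^*e$, both $\bar\eta_1$ and $\bar\eta_{m-1}$ are nonzero.

\emph{Step 1: the difference of the two actions.} Consider paths with endpoints $(x,y)$ near $(0,F(0))$. The action $\mathcal A_p$ is uniformly convex near each of $T(0)$ and $T(0)+\bar\eta$. Let $Z^+(x,y)$ and $Z^-(x,y)$ be the respective local minimizers, and let $G=\mathcal A_p(Z^-)-\mathcal A_p(Z^+)$. Then
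\begin{equation}\label{gradG}
\nabla_xG=2(Z_1^+-Z_1^-),\qquad\nabla_yG=2(Z_{m-1}^+-Z_{m-1}^-)\neq0.
\end{equation}
The function $G(x,Fx)$ has a nondegenerate minimum, with value $0$, at the origin. Let $g_0$ be its quadratic Taylor polynomial.

Rescale by a large $L$. By Taylor's formula,
\begin{equation}\label{ham}
\mathcal H(x,\xi):=G\Big(x-\frac{J\xi}{2L},\ F\Big(x+\frac{J\xi}{2L}\Big)\Big)\longrightarrow g_0(x)+b\cdot\xi
\end{equation}
smoothly on bounded sets. Here $b=J^TDF(0)^T\nabla_yG(0,F(0))\neq0$ is computed before rescaling.

Choose a smooth $0\leq\chi_0\leq1$, supported in $\{|x|\leq2\}$ and equal to $1$ exactly on $\{|x|\leq1\}$. The equation
\[
b\cdot\nabla S_0(x)=(\chi_0g_0)(x-4b/|b|)-(\chi_0g_0)(x)
\]
has a smooth solution supported in $\{|x|\leq6\}$. The function $g_1=g_0+b\cdot\nabla S_0$ vanishes on the closed unit disc and is positive elsewhere.

\emph{Step 2: the unknowns.} Let $\mathcal C$ be the set of pairs $(S,d)$ such that $S$ is supported in $\{|x|\leq6\}$, $\|S\|_{C^{r+1,\alpha}}\leq K$, and the $d_k$ are even with $\|d_k-1\|_\cY\leq1/L$. This set is convex, and compact for uniform convergence. We will choose $K$ first and $L$ afterwards.

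Given $(S,d)\in\mathcal C$, define $\Phi$ on $\Omega$ by
\[
\Phi\Big(x-\frac{J\nabla S(x)}{2L}\Big)=x+\frac{J\nabla S(x)}{2L},
\]
and extend it symmetrically. The two maps of $x$ in this formula have the same Jacobian, $1+\det D^2S/(4L^2)$. Thus $F'=F\circ\Phi$ is an area preserving diffeomorphism, and $\|F'-F\|_\cX\leq C_K/L$. Lemma \ref{bvp} gives $T'$ and $p'$ with
\[
\|T'-T\|_\cX+\|\nabla(p'-p)\|_\cX\leq C_K/L.
\]
The Poincar\'e inequality on a chain of $O(\log L)$ dyadic squares bounds the oscillation of $p'_k-p_k$ by $C_K(\log L)/L$.

Define $Z'^{\pm}$, $G'$ and $\mathcal H'$ as in Step 1 with $p'$ in place of $p$, keeping $F$ in \eqref{ham}. The oscillation bound gives $\sup|G'-G|\to0$. The implicit function theorem gives $\|Z'^\pm-Z^\pm\|_{C^{r,\alpha}}\leq C_K/L$. By \eqref{gradG}, $G'-G\to0$ in $C^{r+1,\alpha}$. Hence $\mathcal H'\to g_0+b\cdot\xi$ in $C^{r+1,\alpha}$ on bounded sets, uniformly over $\mathcal C$.

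\emph{Step 3: the fixed point.} Solve
\[
\mathcal H'(x,\nabla\tilde S)=g_1(x)\quad\text{for }|x|\leq3,\qquad\tilde S=S_0\quad\text{on }\{b\cdot x=0\},
\]
by the method of characteristics. In the limit $L\to\infty$ the solution is $S_0$, and the projected characteristics are lines parallel to $b$. The characteristic vector field converges in $C^{r,\alpha}$. So for large $L$ the solution exists, $\nabla\tilde S$ is bounded in $C^{r,\alpha}$ independently of $K$, and $\tilde S\to S_0$ in $C^1$. Let $\chi$ be a cutoff equal to $1$ on $\{|x|\leq2\}$ and supported in $\{|x|<3\}$. Put
\[
S^{\rm new}=S_0+\chi(\tilde S-S_0).
\]
We can choose $K$ so that $\|S^{\rm new}\|_{C^{r+1,\alpha}}\leq K$ for all large $L$.

Set $Z_k(x)=Z_k'^-(x,F'x)$. By Proposition \ref{touch}(iii), for large $L$ these maps embed $\{|x|\leq2\}$ in the interior of $\Omega$. They and their inverses are bounded in $C^{r,\alpha}$ uniformly over $\mathcal C$. Let $\beta$ be a small positive multiple of a fixed nonzero smooth function which is nonnegative and supported in $\{|x|<1/2\}$. Let $\beta_k\in C^{r-1,\alpha}$ be the density of $(Z_k)_\sharp(\beta\,dx)$. Extend both evenly, and put
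\[
d_k^{\rm new}=c_k\,\frac{1-\beta}{1-\beta_k\circ T_k'},
\]
where the constant $c_k$ makes the mean equal to $1$. If $\beta$ is small enough, depending on $L$, then $\|d_k^{\rm new}-1\|_\cY\leq1/L$.

We have defined a map from $\mathcal C$ to itself. It is continuous: each intermediate object is bounded in a H\"older space, so subsequences converge, and uniqueness identifies the limits. By Schauder's theorem there is a fixed point. At it,
\[
(1-\beta_k\circ T_k')\det DT_k'=c_k(1-\beta).
\]
Integration over $\Omega$ gives $c_k=1$. Hence
\[
\gamma=(T')_\sharp\big((1-\beta)\,dx\big)+Z_\sharp(\beta\,dx),
\]
divided by the area of $\Omega$, has uniform marginals.

\emph{Step 4: optimality and uniqueness.} By \eqref{excess}, $|E'-E|\leq o(1)|\eta|^2$. So $E'>0$ for $\eta\neq0$ outside a small neighbourhood of $(0,\bar\eta)$, fixed before rescaling. Inside that neighbourhood the minimum of $E'(x,\cdot)$ is $G'(x,F'x)$, attained only by the path $Z(x)$. At the point $x'=x-J\nabla S(x)/(2L)$ we have
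\[
G'(x',F'x')=\mathcal H'(x,\nabla S(x)).
\]
This equals $g_1(x)$ for $|x|\leq2$, and $g_1(x)+o(1)>0$ for $2\leq|x|\leq6$. For $|x|>6$ it equals $G'(x,Fx)\geq c|x|^2-o(1)>0$.

Thus $E'\geq0$. Its zeros are the paths $T'x$ for $x\in\Omega$ and the paths $Z(x)$ for $x$ in a set $\Omega_0$, where $\{|x|\leq1/2\}\subset\Omega_0\subset\{|x|\leq2\}$. By \eqref{dual}, $\gamma$ is optimal for the endpoint $F'$. Every other solution has the same form, with a density $\beta'$ supported in $\Omega_0$ in place of $\beta$. Comparing the marginals at time $1$ gives
\[
(T_1')_\sharp\big((\beta'-\beta)\,dx\big)=(Z_1)_\sharp\big((\beta'-\beta)\,dx\big).
\]
The sets $T_1'(\Omega_0)$ and $Z_1(\Omega_0)$ are disjoint for large $L$, because $\bar\eta_1\neq0$. As $T_1'$ is injective, $\beta'=\beta$. Rescaling to the unit square proves the theorem for $n=2$.

For $n>2$ use $F'\times Id$. The planar projection of an admissible plan is admissible, and the planar optimum can be attained with the other coordinates at rest. So these coordinates are at rest in every optimal plan. Conditioning on them gives, almost surely, an admissible planar plan, which must be $\gamma$.
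\end{proof}

\section{CONTINUOUS TIME}

A \emph{generalized flow} with endpoint $F$ is a probability measure on paths $X:[0,1]\to\Omega$ such that each $X_t$ is uniformly distributed and $X_1=F(X_0)$. Its action is the expectation of $\int_0^1|\dot X_t|^2dt$. A \emph{flow of homeomorphisms} is a generalized flow of the form $X_t=g_t(X_0)$, where $g$ is jointly continuous, $g_0=Id$, and each $g_t$ is a homeomorphism of $\Omega$.

\begin{theorem}\label{cont}
For every $\varepsilon>0$ there is a smooth Euler flow $(T_t)_{0\leq t\leq1}$ in the unit square whose endpoint $F=T_1$ satisfies $\|F-Id\|_{C^1}<\varepsilon$, and such that:
\begin{enumerate}
\item $T$ is the unique flow of homeomorphisms of least action with endpoint $F$;
\item some generalized flow with endpoint $F$ has strictly smaller action.
\end{enumerate}
\end{theorem}

\subsection{The construction in continuous time.}

A linear flow is now a path $A\in C^2([0,1],SL_2(\R))$ with $A_0=I$ and
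\[
A^T\dot A=\tfrac12\dot H+\omega J,\qquad H=A^TA,\qquad\omega\text{ constant}.
\]
A flow is a smooth family of symmetric maps with $T_0=Id$ and every $DT(x)$ a linear flow. In other words it is an Euler flow, with $\ddot T=-\nabla p\circ T$.

In the earlier definitions, replace sums by integrals, first differences by derivatives, and $2w_k-w_{k-1}-w_{k+1}$ by $-\ddot w$. Variations belong to $H_0^1(0,1)$, and $\cI_A$ is a compact perturbation of $|\eta|^2$. The pair $(\omega,\zeta)$, with $\zeta\in C^2([0,1],\mathbb H)$ and $\zeta_0=i$, identifies the linear flows with an open subset of an affine Banach space. We call $A$ generic if $\zeta$ is injective and $\dot\zeta$ never vanishes. Identity \eqref{dual} holds for generalized flows. Formula \eqref{M} becomes
\begin{equation}\label{Mc}
M_t(\xi)\,\xi=-\frac d{dt}\Big(\frac{H_tv}{h_t(\xi)}\Big)+\frac{2\omega\xi}{h_t(\xi)}.
\end{equation}

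\begin{proposition}\label{touchc}
Parts (i) and (ii) of Proposition \ref{touch} hold in continuous time.
\end{proposition}
\begin{proof}
Steps 2 and 3 of Proposition \ref{steer}, Lemma \ref{profile}(i), and Proposition \ref{touch}(i),(ii) are proved exactly as before. We supply the four ingredients whose proofs change.

\emph{Lemma \ref{path}.} Let $T_t^0$ rotate circles through the angle $t\psi(u)$. At $o$ we find $\zeta_t=1/(bt-i)$, which is generic. With $\varphi=2\pi$, take
\[
A_t=R_{\varphi t}\Lambda R_{-\varphi t}\Lambda^{-1},\qquad1\leq a\leq3.
\]
Then $A_1=I$ and $P_t=R_{\varphi t}P_0R_{-\varphi t}$, where $P_0=2\varphi^2\diag(1-a^{-1},1-a)$. On $\eta=\sin(\pi t)R_{\varphi t}(1,0)^T$ the form $\cI_A$ equals $\frac{\pi^2}2(8/a-3)$. This is negative at $a=3$.

A two dimensional kernel would make all solutions of
\[
\ddot y+2\varphi J\dot y+(P_0-\varphi^2I)y=0
\]
$1$-periodic. The squared frequencies of this system are $\varphi^2$ and $\varphi^2+\tr P_0$. For $a>1$ the second is less than $\varphi^2$. It would have to vanish, with two independent constant solutions. This requires $P_0=\varphi^2I$, which is false. For $a=1$ the kernel is trivial.

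For $a>1$ the curve $\zeta$ runs twice, with nonzero speed, round a circle of Euclidean centre $c_a$. Replace it by the spiral $c_a+(1-\delta t)(\zeta_t-c_a)$ with $\delta>0$ small. This gives a nearby path of generic flows. Its beginning, with $a$ near $1$, can be joined to $DT^0(o)$ through generic flows near the trivial one. Indeed, embedded arcs starting at $i$ form a path connected space, and any path of them can be shrunk towards $i$ by a homothety. Stop at the first zero of $\lambda$.

\emph{Lemma \ref{insert}.} We solve $[T^\rho,\dot T^\rho]=[T,\dot T]-\rho\tilde f$ and $\partial_t\det DT^\rho=0$, with $W_0=0$. These are quadratic equations from $C^2([0,1],\cX)$ to $C^1([0,1],\cY^2)$. Their linear part is
\[
\big(\curl(DT^T\dot W-D\dot T^TW),\ \partial_t\dv(DT^{-1}W)\big).
\]
Lemma \ref{lin}, with $u=DT^{-1}\dot W$ and $B=H$, turns the linear problem into a linear differential equation in $\cX$ with uniformly $C^1$ coefficients. Gronwall's inequality bounds the inverse. So $W=\rho\tilde w+O(\rho^2)$ in $C^2([0,1],\cX)$, and the remaining estimates are unchanged. The flow $T^\rho$ is smooth, being a planar Euler flow with smooth initial vorticity.

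\emph{Step 1 of Proposition \ref{steer}.} For generic $A$, the complement of the two arcs $\zeta$ and $\bar\zeta$ in $\mathbb C$ is connected. Polynomials in $\zeta_t$ are dense in $C([0,1],\mathbb C)$ by Mergelyan's theorem \cite{Rudin}. Since $\dot\zeta\neq0$, integration shows that they are also dense in $C^1$.

The tangent vectors at $A$ are the paths $AN$, where $N_0=0$, $\dot N\in C^1$ is traceless, and $H\dot N$ has constant skew part. We must show that the paths $\dot N=v\otimes\xi/h_t(\xi)$ span a dense subspace. Each has nonzero skew part, so it suffices to obtain all $\dot N$ with $H\dot N$ symmetric.

Put $\xi=(z,1)$. By analytic continuation, the complexified closed span contains these paths for every complex $z$ off the two arcs. Multiply by a polynomial in $z$ and integrate round the arc $\zeta$. Since $\partial_zh_t(\zeta_t,1)=2i$, the closed span contains
\[
\operatorname{Re}\big(c(t)\,J\xi_t\otimes\xi_t\big),\qquad\xi_t=(\zeta_t,1),\qquad c\in C^1([0,1],\mathbb C).
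\]
At each $t$ these matrices fill the two dimensional space of traceless $\dot N$ with $H_t\dot N$ symmetric.

\emph{Lemma \ref{indep}.} Now $b_1=\dot e(1)\cdot V_1$, and $\dot e(1)\neq0$. Suppose that $\int M_t\Pi_t\,dt\equiv0$, where
\[
\Pi_t(z)=(j_t\cdot\xi)^2\,(a+a_0j_t)\cdot\xi,\qquad\xi=(z,1).
\]
The second component of \eqref{Mc} gives $M_t=-\partial_t(\partial_zh_t/2h_t)+2\omega/h_t$. As $\Pi_0=\Pi_1=0$, integration by parts yields
\[
\int_0^1\frac{\frac12\,\partial_zh_t\,\partial_t\Pi_t+2\omega\Pi_t}{h_t}\,dt=0
\]
for real $z$, and hence off the two arcs. The same contour integration gives $(\partial_t\Pi_t)(\zeta_t)=2i\omega\Pi_t(\zeta_t)$ for all $t$. Now $j_0=0$ and $\dot j_0\neq0$. If $a\neq0$, then as $t\to0$ the left side has exact order $t$ while the right side is $O(t^2)$. If $a=0$ and $a_0\neq0$, the left side has exact order $t^2$ while the right side is $O(t^3)$. So $a=0$ and $a_0=0$.
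\end{proof}

\subsection{Non-existence of shortest paths.}

\begin{proof}[Proof of Theorem \ref{cont}]
An integration by parts gives
\[
0=\cI_{A^*}(e)=\int_0^1\Big(|A_t^*\dot j_t|^2+2\omega\,\dot j_t\cdot Jj_t\Big)dt.
\]
The closed curve $t\mapsto x^*+s^*j_t$ therefore encloses nonzero signed area. Choose a closed disc $O$, disjoint from this curve, about which it has nonzero winding number. Take $\delta$ small compared with the distance from $O$ to the curve, and fix $\nu$ large. For $(x,\eta)\in\cN$ and $T=T^{\nu,\tau}$, the loop $T_t^{-1}(T_tx+\eta_t)$ is then close to the curve, by Lemma \ref{insert}(a). It stays a fixed distance from $O$ and winds round $O$. In particular $x\notin O$.

We show that $T=T^{\nu,\tau}$ has the required properties when $\tau>\tau_\nu$ is close to $\tau_\nu$. Then $\kappa(T)$ is negative and as close to zero as we wish.

Let $g$ be a flow of homeomorphisms with endpoint $F=T_1$ whose action is at most that of $T$. Set $\eta(x)=g(x)-T(x)$. By \eqref{dual}, $\int_\Omega E(x,\eta(x))\,dx\leq0$. If $(x,\eta(x))$ never lies in $\cN$, Proposition \ref{touchc} gives $g=T$. Suppose instead that $(x,\eta(x))\in\cN$ for some $x$.

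On $\cN$ we have $E\geq-C|\kappa(T)|$, and outside it $E\geq c\lambda_\nu|\eta|^2$. Hence
\[
\int_O|\eta(x')|^2\,dx'\leq\frac{C|\kappa(T)|}{c\lambda_\nu}.
\]
Consider the loop of homeomorphisms $Y_t=T_t^{-1}\circ g_t$. For $\tau$ close to $\tau_\nu$, this estimate provides points $x',x''\in O$, a fixed distance apart, which $Y_t$ moves arbitrarily little. So $Y_tx'-Y_tx''$ has winding number zero about the origin, while $Y_tx-Y_tx'$ has nonzero winding number. But this winding number is continuous on the connected space of pairs of distinct points of $\Omega$, and hence constant. This contradiction proves the first assertion.

For the second, $\kappa(T)<0$ provides an interior point $x_1$ and a variation $y$ such that the path $T_t(x_1+y_t)$ has negative excess. This path comes from $\cN$, so it stays far from $\partial\Omega$. The paths $T_t(x+y_t)$ have excess at most $-c_1<0$ for $x$ near $x_1$. Let $\beta$ be $\rho$ times a fixed nonnegative bump function supported there, with $\rho>0$ small.

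We restore incompressibility by Moser's construction \cite{Moser}. For $z\in\R^2$ put $v_z=z\int_0^1\beta(\cdot-uz)\,du$, so that $\dv v_z=\beta-\beta(\cdot-z)$. Let $\Psi_z$ be the time one map of the field
\[
-v_z/(1-\beta+u\dv v_z),\qquad0\leq u\leq1.
\]
It carries the density $1-\beta$ to $1-\beta(\cdot-z)$. Moreover $\Psi_0=Id$, and $\Psi_z-Id=O(\rho)$ in $C^1$, jointly in $x$ and bounded $z$.

Send the mass $\beta(x)\,dx$ along $T_t(x+y_t)$, and the mass $(1-\beta(x))\,dx$ along $T_t(\Psi_{y_t}x)$. This is a generalized flow with endpoint $F$. Its total excess is at most $-c_2\rho+C\rho^2$ with $c_2>0$. For small $\rho$ its action is therefore less than that of $T$.
\end{proof}

\begin{corollary}\label{nopath}
Let $n\geq3$ and $\varepsilon>0$. There is a smooth volume preserving diffeomorphism of $[0,1]^n$, at $C^1$ distance less than $\varepsilon$ from the identity, for which no optimal generalized flow is a flow of homeomorphisms. It is joined to the identity by smooth paths of volume preserving diffeomorphisms, but none of them is shortest.
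\end{corollary}
\begin{proof}
Take $F\times Id$ with $F$ from Theorem \ref{cont}. As at the end of Section 4, an optimal generalized flow leaves the last $n-2$ coordinates at rest and is optimal on almost every planar slice. By Theorem \ref{cont} it cannot be a flow of homeomorphisms.

For the cube in dimension $n\geq3$, Shnirelman's approximation theorem states that the infimum of the action over smooth paths of volume preserving diffeomorphisms equals the minimum over generalized flows with the same endpoint; see \cite{Sh94} and \cite[Section IV.7]{AK}. A shortest path, run at constant speed, would thus be an optimal generalized flow.
\end{proof}

\begin{remark}
In Theorem \ref{main} the map $F$ depends on $m$ and has any prescribed finite smoothness, and all measurable Monge solutions are excluded. In continuous time $F$ is $C^\infty$, but the argument does not exclude optimal flows induced by discontinuous maps.
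\end{remark}

\begin{thebibliography}{99}
\bibitem{Arnold} V. Arnold, Sur la g\'eom\'etrie diff\'erentielle des groupes de Lie de dimension infinie et ses applications \`a l'hydrodynamique des fluides parfaits, \emph{Ann. Inst. Fourier} 16 (1966).
\bibitem{AK} V. Arnold and B. Khesin, \emph{Topological Methods in Hydrodynamics}, Springer, 1998.
\bibitem{BCN} J.-D. Benamou, G. Carlier and L. Nenna, Generalized incompressible flows, multi-marginal transport and Sinkhorn algorithm, \emph{Numer. Math.} 142 (2019).
\bibitem{BFS} M. Bernot, A. Figalli and F. Santambrogio, Generalized solutions for the Euler equations in one and two dimensions, \emph{J. Math. Pures Appl.} 91 (2009).
\bibitem{BL} J. Bourgain and D. Li, Strong illposedness of the incompressible Euler equation in integer $C^m$ spaces, \emph{Geom. Funct. Anal.} 25 (2015).
\bibitem{Brenier89} Y. Brenier, The least action principle and the related concept of generalized flows for incompressible perfect fluids, \emph{J. Amer. Math. Soc.} 2 (1989).
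\bibitem{Brenier91} Y. Brenier, Polar factorization and monotone rearrangement of vector-valued functions, \emph{Comm. Pure Appl. Math.} 44 (1991).
\bibitem{CC} A. Craik and W. Criminale, Evolution of wavelike disturbances in shear flows: a class of exact solutions of the Navier--Stokes equations, \emph{Proc. Roy. Soc. London A} 406 (1986).
\bibitem{DN} A. Douglis and L. Nirenberg, Interior estimates for elliptic systems of partial differential equations, \emph{Comm. Pure Appl. Math.} 8 (1955).
\bibitem{EM} D. Ebin and J. Marsden, Groups of diffeomorphisms and the motion of an incompressible fluid, \emph{Ann. of Math.} 92 (1970).
\bibitem{Ekeland} I. Ekeland, On the variational principle, \emph{J. Math. Anal. Appl.} 47 (1974).
\bibitem{ElM} T. Elgindi and N. Masmoudi, $L^\infty$ ill-posedness for a class of equations arising in hydrodynamics, \emph{Arch. Ration. Mech. Anal.} 235 (2020).
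\bibitem{Friesecke} G. Friesecke, Mass splitting in the time-discrete generalized Euler equations and non-Monge solutions in multi-marginal optimal transport, preprint, 2026.
\bibitem{GS} W. Gangbo and A. \'Swi\c{e}ch, Optimal maps for the multidimensional Monge--Kantorovich problem, \emph{Comm. Pure Appl. Math.} 51 (1998).
\bibitem{KimPass} Y.-H. Kim and B. Pass, A general condition for Monge solutions in the multi-marginal optimal transport problem, \emph{SIAM J. Math. Anal.} 46 (2014).
\bibitem{MM} Q. M\'erigot and J.-M. Mirebeau, Minimal geodesics along volume-preserving maps, through semidiscrete optimal transport, \emph{SIAM J. Numer. Anal.} 54 (2016).
\bibitem{Moser} J. Moser, On the volume elements on a manifold, \emph{Trans. Amer. Math. Soc.} 120 (1965).
\bibitem{PV} B. Pass and A. Vargas-Jim\'enez, Multi-marginal optimal transportation problem for cyclic costs, \emph{SIAM J. Math. Anal.} 53 (2021).
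\bibitem{PVgraph} B. Pass and A. Vargas-Jim\'enez, Monge solutions and uniqueness in multi-marginal optimal transport via graph theory, arXiv:2104.09488.
\bibitem{Pratelli} A. Pratelli, On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 43 (2007).
\bibitem{Rudin} W. Rudin, \emph{Real and Complex Analysis}, 3rd ed., McGraw-Hill, 1987, Chapter 20.
\bibitem{Sh85} A. Shnirelman, On the geometry of the group of diffeomorphisms and the dynamics of an ideal incompressible fluid, \emph{Mat. Sb.} 128 (1985).
\bibitem{Sh94} A. Shnirelman, Generalized fluid flows, their approximation and applications, \emph{Geom. Funct. Anal.} 4 (1994).
\end{thebibliography}

\end{document}
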